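# Backjumping to Earliest Conflicts Exponentially Improves Randomized MAC on Over-Constrained Random Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments have long suggested that, on random problems, conflict-directed backjumping (CBJ) adds nothing to an algorithm that maintains arc consistency (MAC). We show that it can give exponential savings. Our results assume that the variable ordering is randomized independently at each node, and that each failure is blamed on the earliest possible decisions. We first show that on every instance, under the fail-first heuristic, such backjumping simulates probing of two-valued variables with polynomial expected overhead. We then consider random problems in which each constraint forbids one tuple, for every fixed domain size and arity other than 2-SAT. At every constant density where the expected number of solutions is at most one, adding CBJ to fail-first MAC reduces the expected cost of finding all solutions by an exponential factor. Finally, we determine the exponents of the expected costs in the limit of high density. One level of backjumping attains the same exponent as maintaining strong $k$-consistency under the same variable ordering, for every fixed $k$ that is at least three and at least the arity. No combination of fixed levels of the two techniques does better.

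## 1. Introduction

Backtracking algorithms for constraint satisfaction problems (CSPs) can be improved in two ways. Look-ahead techniques choose the next variable and prune the remaining problem, as in the algorithm MAC, which maintains arc consistency (Sabin & Freuder, 1994). Look-back techniques analyze a dead-end and retreat to a decision responsible for it, as in conflict-directed backjumping, or CBJ (Prosser, 1993, 1995). A long-standing question is how much look-back is worth once strong look-ahead is in place.

Bacchus and van Run (1995) found that dynamic variable ordering removes most of the benefit of CBJ. From experiments on random problems, Bessière and Régin (1996) conjectured that CBJ is useless for MAC with a good heuristic. Chen and van Beek (2001) gave a partial explanation: a suitable ordering makes CBJ redundant, and strong $k$-consistency subsumes $k$ levels of backjumping. They observed large savings from CBJ on planning and crossword problems, but again essentially none on random problems. Together these findings suggest that backjumping helps MAC only when there is structure to exploit.

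In this paper, we show that backjumping also helps exponentially on random problems. The reason is a converse to the result that look-ahead subsumes backjumping. Suppose that every value of some variable would fail if it were tried. Chronological backtracking must rediscover this on every branch, whereas backjumping needs to select the variable only once. A randomized ordering soon selects it.

We apply this observation to random CSPs in which each constraint forbids one tuple, excluding the case of 2-SAT. For the fail-first heuristic with random tie-breaking, CBJ saves an exponential factor in the expected cost of finding all solutions. This holds at every constant density, beginning slightly below the point where one solution is expected.

In the limit of high density we obtain exact exponents, also for heuristics with a bounded preference among variables according to their degree. Under a common variable ordering, the hierarchy of algorithms above MAC collapses. Adding one level of backjumping, a fixed level of consistency (at least three and at least the arity), or fixed levels of both gives one and the same exponent, which is strictly smaller than that of MAC.

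Our upper bounds for backjumping require *earliest explanations*, the analogue for MAC of checking a value against past variables in the order of their instantiation. These cost one additional propagation per failure. We make no claim for arbitrary explanations or for deterministic tie-breaking.

## 2. Background

This section fixes our notions of consistency, the algorithms, and the random model.

### 2.1 Local Consistency

A CSP has $n$ variables, domains of size at most $d$, and constraints of arity at most $r$. A *literal* is a variable-value pair. An *assignment* is a set of literals on distinct variables, and it is *consistent* if it violates no constraint.

**Definition 1 (failure, closure)** *A set $S$ of literals* fails *if it is not an assignment, or if making the assignment and enforcing (generalized) arc consistency empties a domain. Otherwise the* closure *of $S$ consists of the literals of the variables left with one value, and the other variables are* free.

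Every superset of a failing set fails.

**Definition 2 ($k$-consistent assignment)** *An assignment $S$ is $k$-consistent if there is a nonempty family $\mathcal F$ of assignments of size at most $k$, closed under subsets, such that $S\cup\alpha$ is a consistent assignment for all $\alpha\in\mathcal F$, and every member of size less than $k$ extends within $\mathcal F$ to any further variable.*

This says that enforcing strong $k$-consistency does not empty the problem induced by $S$ (Kolaitis & Vardi, 2000). We use three immediate consequences.

- (C1) Subsets of a $k$-consistent assignment are $k'$-consistent for all $k'\le k$.
- (C2) If $S$ is $(k+1)$-consistent, every variable has a literal $\ell$ such that $S\cup\{\ell\}$ is $k$-consistent. Take $\{\ell\}\in\mathcal F$ and keep those $\alpha$ of size at most $k$ with $\alpha\cup\{\ell\}\in\mathcal F$.
- (C3) If $k\ge r$, the literals occurring in $\mathcal F$ form arc consistent domains. They therefore survive arc consistency, and $S$ does not fail.

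### 2.2 Search Trees and Backjumping

A *node* is a sequence of literals, called *decisions*. It is *live* if it does not fail. A live node without free variables is a solution. At any other live node $v$, a heuristic selects a free variable, and $v$ has a child $v+\ell$ for each literal $\ell$ of that variable, in a fixed order. Values already deleted give children that fail.

The selection is drawn from a distribution depending on the instance and the node, independently at different nodes. The fail-first heuristic *dom* selects uniformly among the free variables with fewest remaining values.

MAC visits the whole tree. The *cost* of an algorithm is the number of live nodes it visits in finding all solutions. Counting failing nodes as well changes this by a factor of at most $d+1$ when the root is live.

**Definition 3 (MAC-CBJ)** *Each visited node returns a subset of its decisions, its* conflict set. *A failing node returns an* explanation, *which is a failing subset. A solution returns all its decisions. Any other node $v$ visits its children in order. If a child $v+\ell$ returns a set without $\ell$, then $v$ returns that set at once. Otherwise $v$ returns the union of its children's sets, less the literals of the selected variable.*

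Following Kondrak and van Beek (1997) and Chen and van Beek (2001), we grade backjumps by *level*. Explanations have level 0, and sets returned by solutions have level $\infty$. A union has level one more than the largest level of its parts. MAC-BJ$_j$ replaces any union of level greater than $j$ by the whole node. Thus BJ$_0$ is chronological backtracking, and BJ$_1$ corresponds to Gaschnig's (1978) backjumping.

For $k\ge r$, the algorithms MC$_k$ and MC$_k$-BJ$_j$ are defined in the same way, with "fails" replaced by "is not $k$-consistent". All algorithms share one variable ordering. That is, they traverse parts of the tree of MAC.

### 2.3 Random Problems

Fix $d,r\ge2$, not both equal to 2, and a constant *density* $\Delta>0$.

**Definition 4 (random CSP)** *There are $n$ variables with $d$ values each. Each assignment of size $r$ is independently declared a* nogood *with probability $q=\Delta/n^{r-1}$. Each nogood is a constraint forbidding that one tuple.*

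For $r=2$ this is the binomial form of Model E of Achlioptas et al. (2001). For $d=2$ it is random $r$-SAT, and MAC is backtracking with unit propagation. The expected number of solutions is
$$E_{\rm sol}=d^n(1-q)^{\binom nr}=\exp\big(n(\ln d-\Delta/r!)+O(1)\big).$$
The density $r!\ln d$, where the exponent vanishes, is the customary estimate of the phase transition (Smith & Dyer, 1996). It is an upper bound on the true location.

## 3. Randomized Variable Ordering and Backjumping

In this section, we show that backjumping simulates look-ahead on arbitrary instances.

Chen and van Beek (2001, Theorem 14) prove a simulation in the opposite direction. Atserias, Fichte, and Thurley (2011) and Jeavons and Petke (2012) show that random decisions, with clause learning and restarts, simulate bounded-width reasoning. We borrow their idea of waiting for a fortunate selection, but use neither learning nor restarts. Lecoutre et al. (2009) locate the decision responsible for a dead-end by repeatedly selecting the variable that failed.

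**Definition 5 (earliest and least explanations)** *An explanation of a failing child $v+\ell$ is* earliest *if it lies in $u+\ell$, where $u$ is the shortest prefix of $v$ for which $u+\ell$ fails. It is* least *if it precedes all other explanations, where of two sets the one lacking the deepest decision on which they differ comes first.*

To find an earliest explanation, assign $\ell$ and replay the decisions of $v$ until a domain empties. The least explanation, which is a preferred explanation in the sense of Junker (2004), is found by trying to drop each decision, deepest first.

**Definition 6 (doomed node)** *A live node $v$ is* doomed *if some variable has exactly two remaining values and each fails when added to $v$. It is $k$-doomed if there is a set $Y$ of at most $k$ variables such that $v\cup\beta$ fails for every assignment $\beta$ to all of $Y$.*

Both properties pass to live descendants. A look-ahead algorithm that probes for one of them branches only at nodes without it.

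**Theorem 1** *Take any CSP and any heuristic that selects each two-valued variable with probability at least $\kappa$. Let $Z$ be the number of live nodes that are not doomed. With earliest explanations, MAC-CBJ and MAC-BJ$_j$, for $j\ge1$, have expected cost at most $(2d/\kappa)(1+\mathbb E Z)$.*

**Proof** Let $u$ be doomed because of the variable $y$. At each live descendant of $u$, the variable $y$ still has two values, since fixing either would cause failure. So at each live node visited in the subtree of $u$, it is selected with probability at least $\kappa$, whatever has happened before.

When $y$ is selected, every child fails, and its explanation contains only decisions of $u$ and a literal of $y$. The resulting conflict set is a subset of $u$ of level 1. It is passed upward until $u$ returns. The subtree of $u$ therefore has expected cost at most $1/\kappa$.

There are at most $1+dZ$ topmost doomed nodes, and they are determined by selections outside their subtrees. The expected cost is thus at most $\mathbb EZ+(1+d\,\mathbb EZ)/\kappa$. ∎

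If every variable can be selected, full CBJ simulates probing to any fixed depth.

**Theorem 2** *Take any CSP and any heuristic that selects each free variable with probability at least $\kappa$. Let $Z_k$ be the number of live nodes that are not $k$-doomed. With least explanations, MAC-CBJ has expected cost at most $(d/\kappa)^{c}(1+\mathbb EZ_k)$, where $c$ depends only on $d$ and $k$.*

**Proof** As before, it suffices to bound the cost of the subtree of a node $u$ that is $k$-doomed because of a set $Y$. For a live node $v$ in this subtree, let $F(v)$ be the set of assignments $\beta$ to subsets of $Y$ for which $v\cup\beta$ fails. This set can only grow along a branch. Call $v$ *similar* if $F(v)=F(u)$.

Every live node in the subtree has a free variable in $Y$. So, on visiting a similar node $v$, there is probability at least $\kappa^{d^k}$ that only variables of $Y$ are selected until $v$ returns. This takes at most $d^k$ live nodes.

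Suppose it happens, and write an explanation obtained below $v$ as $E\cup\beta$, where $E\subseteq v$ and $\beta$ consists of later decisions. Then $\beta\in F(v)=F(u)$, so $u\cup\beta$ fails. Since the explanation is least, $E\subseteq u$. Hence $v$ returns a subset of $u$, which ends the search below $u$.

The expected number of similar nodes visited is therefore at most $G=d^k\kappa^{-d^k}$. Each has at most $d$ children, and a live child that is not similar has a strictly larger set $F$. As $|F|\le(d+1)^k$, downward induction on $|F|$ bounds the expected cost of the subtree by $(2dG)^{(d+1)^k}$. ∎

## 4. Adding CBJ to MAC on Random Problems

In this section, we show that undoomed nodes make up an exponentially small part of the expected tree of an over-constrained random problem.

Previous analyses of random problems concern chronological backtracking. Beame et al. (2002) bound its cost through the binary clauses created by a partial assignment. Achlioptas, Beame, and Molloy (2004) show that random formulas remain hard while these clauses are below the 2-SAT threshold. Monasson (2005) computes expected tree sizes. Our argument rests on a gap between two thresholds: a node is doomed once its binary constraints are unsatisfiable, but the tree of MAC goes on growing beyond that point.

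### 4.1 The Residual Formula

Let $\rho$ be an assignment of size $t$. A literal of an unassigned variable is *available* unless it forms a nogood with $r-1$ literals of $\rho$. We call $\rho$ *closed* if it contains no nogood and every unassigned variable has at least two available values. The closure of a live node is closed, and its available values are the arc consistent domains of the free variables. The *size* of a live node is the size of its closure. Distinct live nodes of a tree have distinct closures.

**Definition 7 (residual formula)** *The 2-SAT formula $\Phi_\rho$ is defined on the $N_\rho$ unassigned variables with exactly two available values. It forbids each pair of available literals that forms a nogood with $r-2$ literals of $\rho$.*

Write $\bar\ell$ for the other available literal of the variable of $\ell$. A forbidden pair $\{\ell,\ell'\}$ gives arcs $\ell\to\bar{\ell'}$ and $\ell'\to\bar\ell$. Let $R(\ell)$ be the set of literals reachable from $\ell$, including $\ell$. Deciding $\ell$ either fails or adds all of $R(\ell)$ to the closure.

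**Lemma 3** *Let $v$ be a live node with closure $\rho$. If $\Phi_\rho$ is unsatisfiable, then $v$ is doomed and is not $k$-consistent for any $k\ge\max(3,r)$.*

**Proof** Some literal $\ell$ has $\bar\ell\in R(\ell)$ and $\ell\in R(\bar\ell)$ (Aspvall, Plass, & Tarjan, 1979), so $v$ is doomed.

Suppose that $\mathcal F$ witnesses $k$-consistency. By (C3), no forbidden pair lies in $\mathcal F$, since it would extend to its nogood. Induction along paths shows that $\{\ell,\bar{\ell'}\}\notin\mathcal F$ for every $\ell'\in R(\ell)$, because such a pair could not be extended to the variable preceding $\ell'$ on the path. Taking $\ell'=\bar\ell$ gives $\{\ell\}\notin\mathcal F$. Likewise $\{\bar\ell\}\notin\mathcal F$, a contradiction. ∎

Call a potential nogood *inner* for $\rho$ if at most one of its variables is unassigned, and *outer* otherwise. The inner nogoods determine the available values, and whether a given sequence of decisions has closure $\rho$. Under *dom* they also determine the probability that this sequence is a node of the tree.

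Given the inner nogoods, each pair is forbidden in $\Phi_\rho$ independently with probability
$$b_t=1-(1-q)^{\binom t{r-2}}\le\Delta/n.$$
Put $\lambda_\rho=2N_\rho b_t$, which is asymptotically the ratio of clauses to variables. We use the following consequence of Bollobás et al. (2001, Theorem 1.1). For every $\epsilon>0$ there is $c>0$ such that, given the inner nogoods,
$$\Pr(\Phi_\rho\text{ is satisfiable})\le e^{-cN_\rho}\quad\text{if }\lambda_\rho\ge1+\epsilon\text{ and }N_\rho\text{ is large.}\tag{1}$$

### 4.2 Growth Beyond the 2-SAT Threshold

Following Knuth (1975), we study the tree through a random branch. A *dive* starts from the closure of a live node and adds one literal per step. If an unassigned variable has just one available value, that value is assigned. Otherwise the heuristic selects a variable, which is given a uniformly random available value. Such a decision and the forced steps after it form a *round*. The dive fails if a variable has no available value.

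Under *dom*, a dive examines only inner nogoods of its current assignment. So when an assignment of size $t$ is extended, each available value of each remaining variable is lost independently with probability $b_t$.

**Lemma 4** *Use dom, and fix $\beta\in(0,1]$ and an upper bound on $\Delta$. There is $c>0$ such that the following holds for large $n$. Condition on $v$ being a live node with closure $\rho$, and on the inner nogoods. If $|\rho|\le(1-\beta)n$ and $\lambda_\rho\le1.1$, the expected number of live nodes in the subtree of $v$ is at least $e^{cn}$.*

**Proof** A Poisson branching process of mean $1.2$ dies out with probability greater than $0.68$. Choose $L$ so that its total size is at most $L$ with probability at least $2/3$. Call a round *good* if it ends within $L$ steps, no variable loses two values in it, and at most $20Ld\Delta$ values are lost in all. A good round ends at a live node.

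Since $b_{t+1}-b_t\le\Delta/n^2$, a good round increases $\lambda_\rho$ by $O(1/n)$. So for some $c'>0$, during the first $c'n$ good rounds free variables remain and $\lambda_\rho\le1.15$.

In the first $L$ steps of any of these rounds, some variable loses two values with probability at most $n(Ld\Delta/n)^2=o(1)$. Outside this event, the variables forced at each step are among those that had two values when the round began. Their number is dominated by a binomial variable with success probability $O(1/n)$ and mean at most $1.2$. By Markov's inequality, too many values are lost with probability at most $1/20$. The round is therefore good with conditional probability at least $2/3-1/20-o(1)\ge0.6$.

The dive reaches any given node $i$ levels below $v$ with probability at most $2^{-i}$. For $i=\lfloor c'n\rfloor$, the expected number of live nodes at that level is thus at least $2^i(0.6)^i$. ∎

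**Theorem 5** *Use dom and earliest explanations on the random CSP. For all $\Delta,\eta>0$ there is $c>0$ such that, for large $n$,*
$$\mathbb E\,\mathrm{cost}(\text{MAC-CBJ})\le e^{-cn}\,\mathbb E\,\mathrm{cost}(\text{MAC})+e^{\eta n}E_{\rm sol}.$$
*There is $\Delta_0<r!\ln d$ such that the last term can be omitted for every fixed $\Delta>\Delta_0$. The same holds for MAC-BJ$_1$.*

**Proof** By Theorem 1 with $\kappa=1/n$, it suffices to bound the expected number of undoomed live nodes. We divide them into three classes.

Nodes of size greater than $(1-\beta)n$ have expected number at most
$$\sum_{t>(1-\beta)n}\binom nt d^t(1-q)^{\binom tr}.$$
This is at most $e^{\eta n/2}E_{\rm sol}$ for small $\beta$, since $\binom nr-\binom tr\le\beta n^r$.

Of the other nodes, consider those with $\lambda_\rho\le1.1$. Each live node lies in at most $n+1$ subtrees. By Lemma 4, their expected number is at most $(n+1)e^{-cn}\,\mathbb E\,\mathrm{cost}(\text{MAC})$.

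The remaining nodes have $\lambda_\rho>1.1$, and hence $N_\rho\ge n/(2\Delta)$. By (1) and Lemma 3, a live node with $\lambda_\rho>1.1$ is undoomed with conditional probability $e^{-\Omega(n)}$.

Lemma 4 at the root gives $\mathbb E\,\mathrm{cost}(\text{MAC})\ge e^{c_0n}$, and the first claim follows after decreasing $c$. One value of $c_0$ serves for all $\Delta\le r!\ln d$. So there is $\Delta_0<r!\ln d$ such that $E_{\rm sol}=O(e^{c_0n/4})$ whenever $\Delta>\Delta_0$. Taking $\eta=c_0/4$ gives the second claim. ∎

## 5. Maintaining Consistency and Backjumping at High Density

In this section, we determine how much backjumping saves when $\Delta$ is large, and compare it with stronger levels of consistency.

For chronological search on random $r$-SAT with the heuristic *dom*, the exponent of the expected cost was computed by Monasson (2005), and our constant $\gamma^*$ agrees with his. We know of no corresponding results for backjumping or for MC$_k$. Section 5.1 defines the exponents. Sections 5.2 and 5.3 count the nodes of each size, and Section 5.4 shows that many of them survive any fixed level of consistency and backjumping. The main theorem, in Section 5.5, can be read directly after Section 5.1.

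### 5.1 The Growth Rate

**Definition 8 (weighted fail-first heuristic)** *Let $w:\{0,1,2,\dots\}\to[1,W]$, and let $\deg x$ be the number of forbidden pairs of $\Phi_\rho$ involving $x$. If there are two-valued variables, $dom_w$ selects one with probability proportional to $w(\deg x)$. Otherwise it acts as dom.*

Thus $w\equiv1$ gives *dom*, and an increasing $w$ favors variables of high current degree. Put
$$p=(d-1)(r-1)-1,\qquad T=n\left(\frac{(r-2)!\,((r-1)!)^{d-2}}{d(d-1)\Delta^{d-1}}\right)^{1/p}.$$
We will see that $\lambda_\rho\approx(|\rho|/T)^p$. So $T$ is the size at which the residual formula becomes unsatisfiable.

Take two independent Poisson branching processes of mean $\lambda$. Let $S_1,S_2\le\infty$ be their total sizes, and let $A$ be the number of children of the two roots together. For finite $i\ge1$ and $m>0$, define
$$f_i(\lambda)=\frac{\mathbb E\big[w(A)(\mathbf 1_{S_1=i}+\mathbf 1_{S_2=i})\big]}{\mathbb E\,w(A)},\qquad \varphi(\lambda,m)=\sum_{i}f_i(\lambda)e^{-mi}.$$
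The growth rate of the tree per assigned variable, and its integral, are
$$\mu(\lambda)=\inf\{m>0:\varphi(\lambda,m)\le1\},\qquad \Gamma(\sigma)=\int_0^\sigma\mu(s^p)\,ds.$$
Our two exponents are $\gamma=\Gamma(1)$ and $\gamma^*=\Gamma(\infty)$.

**Lemma 6** *The function $\mu$ is continuous, non-increasing, at most $\ln2$, and zero for large $\lambda$. Moreover $0<\gamma<\gamma^*$. For dom,*
$$\gamma=\ln2-\frac1{2(p+1)},\qquad\gamma^*=\frac p{p+1}(2\ln2)^{1/p}\ln2 .$$

**Proof** With $g=\mathbb E e^{-mS_1}$, we have
$$\varphi(\lambda,m)=2e^{-m}\,\mathbb E\big[w(A)((1+g)/2)^A\big]\big/\,\mathbb E\,w(A).$$
As $\lambda$ grows, $g$ decreases, and the distribution proportional to $w(a)(2\lambda)^a/a!$ increases stochastically. So $\varphi$ is non-increasing in $\lambda$. It is also continuous, and strictly decreasing in $m$. Hence $\mu$ is continuous and non-increasing.

Next, $\varphi(\lambda,\ln2)\le1$, and $\varphi\le2W\Pr(S_1<\infty)<1$ for large $\lambda$. A critical process is finite almost surely, so $\varphi(1,m)\to2$ as $m\to0$. Thus $\mu(1)>0$, and continuity gives $0<\gamma<\gamma^*$.

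For *dom*, $\varphi=2g$, where $g$ is the unique root in $(0,1)$ of $g=e^{-m+\lambda(g-1)}$. Hence $\mu(\lambda)=\max(0,\ln2-\lambda/2)$, and integration gives the formulas. ∎

Since $S_1,S_2\ge1$, for every $\eta>0$ we have
$$\varphi(\lambda,\mu(\lambda)+\eta)\le e^{-\eta},\qquad \varphi(\lambda,\mu(\lambda)-\eta)\ge e^{\eta}\ \text{ if }\mu(\lambda)>\eta.\tag{2}$$

### 5.2 Typical Instances

Fix $C\ge400W^2$ with $\mu(C)=0$. We choose, in order, a small $\eta>0$, an integer $L$ with $e^{-\eta L}\le\eta/10$, a sufficiently small $\zeta>0$, a large $\Delta$, and a large $n$. We write $o(1)$ for a quantity made arbitrarily small by the last two choices. Constants in $O(\cdot)$ depend only on $d,r,w$. Those in $\Omega(\cdot)$ may also depend on $\eta,L,\zeta$.

Put $U=qT^{r-1}/(r-1)!$ and $M=n\binom d2U^{d-2}$. The definition of $T$ gives
$$T=d(d-1)(r-1)\,nU^{d-1}=2(r-1)UM,\qquad \frac{qT^{r-2}}{(r-2)!}=\frac1{2M}.$$
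In particular $U=o(1)$. Let $t_{\max}=T\ln^2(1/U)$. The number of assignments of size at most $t_{\max}$ is at most
$$\exp\big(O(T\ln^3(1/U))\big)=e^{o(M)}.\tag{3}$$
The relevant residual formulas have $\Omega(M)$ variables, so we can control all of them at once.

**Definition 9 (typical instance)** *An instance is* typical *if every assignment $\rho$ of size $sT\le t_{\max}$ satisfies the following.*

- *(T1) $|\lambda_\rho-s^p|\le\zeta\max(1,s^p)$.*
- *(T2) If $\eta\le s\le C$, the average of $w(\deg x)$ over the variables of $\Phi_\rho$ is within $\zeta$ of $\mathbb E\,w(A)$ at $\lambda=s^p$. Also, for each $i\le L$, the expected number of available literals $\ell$ with $|R(\ell)|=i$, for a variable selected by $dom_w$, is within $\zeta$ of $f_i(s^p)$.*
- *(T3) If $s\ge1+\eta$, then $\Phi_\rho$ is unsatisfiable.*
- *(T4) If $s\ge C$, every set of at least $N_\rho/(4W)$ variables induces an unsatisfiable subformula of $\Phi_\rho$.*

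**Lemma 7** *The instance is typical with probability $1-e^{-\Omega(M)}$. The expected number of closed assignments of size greater than $t_{\max}$ is at most 1.*

**Proof** For the first claim, (3) allows us to consider a single $\rho$ of size $t=sT$. A value is unavailable with probability $\delta=1-(1-q)^{\binom t{r-1}}\le Us^{r-1}=o(1)$. So $N=N_\rho$ is binomial with mean $(n-t)\binom d2\delta^{d-2}(1-\delta)^2$. Also $b_t\le s^{r-2}/(2M)$. The bounds on $\delta$ and $b_t$ are tight up to a factor $1+o(1)$ when $t\ge\sqrt n$. Hence $\mathbb E\lambda_\rho=s^p+o(1)\max(1,s^p)$.

Chernoff's bound now gives (T1) with failure probability $e^{-\Omega(M)}$, even with a smaller constant in place of $\zeta$. Condition on inner nogoods for which this holds. For $s\ge\eta$ we then have $N=\Omega(M)$.

Property (T3) follows from (1). For (T4), a given assignment to $N'\ge N/(4W)$ variables avoids all forbidden pairs with probability $(1-b_t)^{\binom{N'}2}\le e^{-4N}$. There are at most $3^N$ such assignments.

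For (T2), we estimate the sums over $x$ of $w(\deg x)$ and of $w(\deg x)$ times the number of literals of $x$ with $|R(\ell)|=i$. Exploring arcs from the two literals of $x$ to bounded depth converges in distribution to two independent Poisson branching processes. So the sums have the required means.

For concentration, call $x$ *tame* if every variable within distance $L$ of it in $\Phi_\rho$ has degree at most $D$. For a large constant $D$, the expected fraction of variables that are not tame is as small as we wish. Adding one forbidden pair changes the tameness of $x$, or its summands while it is tame, only if $x$ was tame and within distance $L$ of the pair. There are at most $2(D+1)^{L+1}$ such variables.

Thus the number of tame variables, and the sums restricted to them, have bounded differences as functions of independent indicators whose variances sum to at most a constant times $N$. By the variance form of the bounded differences inequality (McDiarmid, 1998), each deviates from its mean by a fixed fraction of $N$ with probability $e^{-\Omega(N)}$. Every summand is at most $2W$, so (T2) follows.

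For the second claim, let $t_{\max}<t\le c_1n$, where $c_1$ is small and depends only on $d,r$. Each unassigned variable independently has at most one available value with probability at least $\delta^{d-1}$, and $\delta\ge\min(1,Us^{r-1})/4$. So $\rho$ is closed with probability at most $\exp(-c_2\min(n,ts^p))$, where $c_2>0$ depends only on $d,r$.

There are at most $\exp(t\ln(edn/t))$ choices of $\rho$. We have $t\ln(edn/t)\le\frac12c_2\min(n,ts^p)$, because $c_1$ is small, $\ln(edn/t)=O(\ln(1/U))$, and $s\ge\ln^2(1/U)$. Finally, for $t>c_1n$, each of at most $(d+1)^n$ assignments is consistent with probability $e^{-\Omega(\Delta n)}$. Summing over $t$ proves the claim. ∎

### 5.3 The Size of the MAC Tree

**Lemma 8** *On a typical instance, for every $\sigma\le t_{\max}/T$, the expected number of live nodes of size at most $\sigma T$ is at most $\exp((\Gamma(\sigma)+O(\eta))T)$.*

**Proof** Let $m(t)=\mu((t/T)^p)+\eta$ for $t<(C+1)T$, and $m(t)=0$ thereafter. Give a live node of size $t$ the weight $\exp(-\sum_{i<t}m(i))$. We claim that for $\eta T\le t\le t_{\max}$, the expected total weight of its live children is at most its own weight.

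A live child with decision $\ell$ has size at least $t+|R(\ell)|$. If $t\le CT$, then (T2) and (2) bound the ratio of the weights by
$$e^{-\eta}+L\zeta+2e^{-\eta L}+o(1)\le1.$$

If $t>CT$, let $X$ be the set of variables having a literal $\ell$ for which $R(\ell)$ contains no complementary pair. The subformula on $X$ is satisfiable: repeatedly take an unassigned variable of $X$ and assign such a set $R(\ell)$. No clash arises, since $\ell'\in R(\ell)$ implies $\bar\ell\in R(\bar{\ell'})$. By (T4), $|X|<N_\rho/(4W)$. The heuristic selects from $X$ with probability at most $1/4$, so the expected number of live children is at most $1/2$. This proves the claim.

At most $d^{\eta T+2}$ live nodes have size below $\eta T$ or a parent of such size. Summing over levels, the expected total weight of live nodes of size at most $t_{\max}$ is at most $(n+2)d^{\eta T+2}$. Each node of size at most $\sigma T$ has weight at least $\exp(-(\Gamma(\sigma)+O(\eta))T)$. ∎

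The *incidence graph* joins each nogood to its variables. Call the instance *sparse* if, for all but $\sqrt n$ variables, the ball of radius $2L$ in this graph is a tree. For fixed $\Delta$ the expected number of exceptions is bounded, so the instance is sparse with probability $1-o(1)$.

**Lemma 9** *Consider the event that the instance is typical and sparse, and that a dive from the root reaches a live node of size between $\eta T$ and $2\eta T$. Its probability is $1-o(1)$ under dom, and at least $W^{-2\eta T}/2$ under $dom_w$.*

**Proof** Run the dive under *dom* for $\lfloor2\eta T\rfloor$ steps. Stop early if it fails or if $\lambda_\rho>1/2$. By (T1), the latter does not occur on typical instances. Let $Q_t$ count the unassigned variables with one available value after $t$ steps, with $Q_t=0$ after stopping.

We have $Q_{t+1}\le\max(Q_t-1,0)+X_t$, where, given the past, $X_t$ is a sum of independent indicators with mean at most $\lambda_\rho+O(nb_t^2)\le2/3$. The conditional mean of $e^{X_t/2}$ is therefore below $e^{0.44}$. So while $Q_t>0$, the quantity $e^{Q_t/2}$ shrinks in conditional mean by a factor $e^{-0.06}$ per step. It follows that $\mathbb Ee^{Q_t/2}=O(1)$. It also follows that $Q_t$ stays positive throughout $[\eta T,2\eta T]$ with probability $e^{-\Omega(T)}$.

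The conditional probability of failure at a step is at most
$$b_tQ_t+N_\rho b_t^2+O(nb_t^3)=O((Q_t+1)/M).$$
The total probability of failure is thus $O(T/M)=o(1)$. This proves the claim for *dom*. Each selection is at least $1/W$ times as likely under $dom_w$, and there are at most $2\eta T$ selections. ∎

**Lemma 10** *Fix a typical sparse instance, a live node of size between $\eta T$ and $2\eta T$, and $\sigma\in[1/2,C]$. With probability $1-O(\eta)$, its subtree contains at least $\exp((\Gamma(\sigma)-O(\eta))T)$ live nodes of size at most $\sigma T$.*

**Proof** At a node with closure $\rho$, call a child *regular* if its decision $\ell$ is available, $|R(\ell)|\le L$, and the ball of radius $2L$ about the variable of $\ell$ is a tree.

Paths of arcs from such an $\ell$ are non-backtracking walks in that tree. So $R(\ell)$ is an assignment, and its variables and the nogoods of its arcs form a subtree. Those constraints are satisfied by $R(\ell)$. Any other nogood contains at most one variable of $R(\ell)$, and any other free variable shares at most one nogood with $R(\ell)$. Thus $\rho\cup R(\ell)$ is consistent, and each remaining variable loses at most one value. A remaining two-valued variable loses none, since it would then occur in $R(\ell)$. Hence a regular child is live, with closure $\rho\cup R(\ell)$.

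By (T2) and sparseness, a node of size $sT$ with $\eta\le s\le C$ has in expectation at least $f_i(s^p)-2\zeta$ regular children of size $sT+i$, for each $i\le L$.

For $s\le3\eta$ we have $f_1(s^p)=2-O(\eta)$. So with probability $1-O(\eta)$, a node has two regular children of size one greater than its own. By comparison with a branching process, with probability $1-O(\eta)$ we obtain after $\lceil2\log_2n\rceil$ levels at least $n$ live nodes of a common size $t_0\le3\eta T$.

Let $Z(t)$ consist of the nodes, reached from these through regular children, that are the first on their branch to have size at least $t$. Their sizes are below $t+L$. Put $B=\lceil L/\eta\rceil$ and $\mu_t=\mu((t/T)^p)$. Suppose that $\mu_t\ge4\eta$ and $t+B+L\le\sigma T$, and let $m=\mu_t-\eta$.

For a node with size in $[t,t+B)$, sum $e^{-mi}$ over its regular children, where $i$ is the increase in size. By (2), this sum has mean at least
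$$e^\eta-2e^{-\eta L}-2L\zeta-o(1)\ge1.$$
By downward induction on size, the corresponding sum over its descendants in $Z(t+B)$ also has mean at least 1. So each member of $Z(t)$ has in expectation at least $e^{m(B-L)}\ge e^{(\mu_t-2\eta)B}$ descendants in $Z(t+B)$.

These counts are independent and at most $2^B$. If $|Z(t)|\ge n$, Hoeffding's inequality gives
$$|Z(t+B)|\ge e^{(\mu_t-3\eta)B}|Z(t)|\ge n$$
except with probability $e^{-\Omega(n)}$. Apply this for $t=t_0,t_0+B,\dots$ as long as the two suppositions hold. Since $\mu$ is non-increasing, the omitted part of $\Gamma(\sigma)$ is $O(\eta)$. ∎

### 5.4 Nodes That Survive Consistency and Backjumping

The next lemma adapts Lemma 13 of Chen and van Beek (2001).

**Lemma 11** *Let $k\ge r$. Every $(k+j)$-consistent node of the tree is visited by MAC-BJ$_j$ and by MC$_k$-BJ$_j$, whatever explanations are used.*

**Proof** We show that a conflict set of level $i\le j$ is not $(k+i)$-consistent. For $i=0$ this holds by definition and (C3). If a union $E$ of level $i$ were $(k+i)$-consistent, then by (C2) the set $E\cup\{\ell\}$ would be $(k+i-1)$-consistent for some literal $\ell$ of the selected variable. It contains the conflict set of the corresponding child, which contradicts (C1) and the induction hypothesis.

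A node is skipped only if a proper ancestor is rejected, or returns early with a conflict set of level at most $j$. By (C1), neither can happen for a $(k+j)$-consistent node. ∎

**Lemma 12** *Fix $K\ge1$. Condition on inner nogoods for which $\rho$ is closed and $\lambda_\rho\le1-\eta/2$. For large $n$, the assignment $\rho$ is $K$-consistent with probability at least $e^{-\eta T}$.*

**Proof** Choose a constant $h$, depending on $\Delta$, with $2n(1-\eta/2)^h\le\eta T/4$. Put $D=K(h+1)$. Call $\rho$ *safe* if $\Phi_\rho$ has no path of $h$ arcs through distinct variables, and the outer nogoods form no incidence cycle of length at most $K(4D+1)$.

The expected number of such paths is at most $2N_\rho\lambda_\rho^h\le\eta T/4$. The expected number of such cycles is bounded as $n\to\infty$. The absence of any one path or cycle is a decreasing event, and decreasing events of independent indicators are positively correlated (Harris, 1960). Using $1-x\ge e^{-2x}$ for $x\le1/2$, we find that $\rho$ is safe with probability at least $e^{-\eta T}$.

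Suppose that $\rho$ is safe. Let $\mathcal F$ consist of the assignments $\alpha$ of size at most $K$ for which $\rho\cup\alpha$ does not fail. Only the extension property needs proof. Given $\alpha\in\mathcal F$ of size less than $K$ and a further variable, choose a literal $\ell$ of that variable from the arc consistent domains of $\rho\cup\alpha$. Let $\alpha'=(\alpha\cup\{\ell\})\setminus\rho$.

In the incidence graph of the outer nogoods and the variables outside $\rho$, let $H$ be the part within distance $2D$ of the variables of $\alpha'$. It is covered by at most $K$ disjoint breadth-first trees of depth at most $2D$. If it had a cycle, it would therefore have one of length at most $K(4D+1)$. So $H$ is a forest.

Propagate from $\rho\cup\alpha'$. We claim that every newly fixed variable is at distance less than $2D$ from $\alpha'$. Otherwise consider the first that is not. Trace its derivation back through the nogoods that deleted its values and the variables outside $\rho$ that triggered them. This derivation lies in $H$, so it is a tree with at most $K$ leaves. At most $K-1$ of its variables have more than one predecessor.

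A variable with exactly one predecessor was two-valued under $\rho$, and consecutive such variables are joined by an arc of $\Phi_\rho$. So at most $h$ of them occur in a row. A path from a leaf to the root thus has at most $K(h+1)=D$ variables, a contradiction.

All new deletions are therefore made by nogoods in $H$. The domains of $\rho\cup\alpha$ are arc consistent and $H$ is a forest. Choosing supports outward from $\ell$, and from any remaining value in each other component, extends $\rho\cup\alpha'$ to the variables of $H$ without violating a constraint of $H$. Propagation never deletes a value of this extension, so $\rho\cup\alpha'$ does not fail. ∎

**Lemma 13** *For each fixed $K$ and large $n$, the expected number of $K$-consistent nodes in the tree is at least $\exp((\gamma-O(\eta))T)$.*

**Proof** On a given instance, let $\pi(v)$ be the probability that a sequence $v$ is a live node of the tree. If $v$ does not fail, this is a product of selection probabilities. Define $\tilde\pi(v)$ by changing these factors as follows. At an ancestor of size below $\eta T$, use the probability under *dom*. At an ancestor of size $sT\ge\eta T$ with $N>0$ two-valued variables, replace the normalizing sum $\sum_xw(\deg x)$ by $N\,\mathbb E\,w(A)$ at $\lambda=s^p$.

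For nodes of size at most $T$, the numbers $\pi$ and $\tilde\pi$ differ by a factor of at most $W^T$. On typical instances they differ by a factor of at most $e^{O(\eta)T}$, by (T2). Moreover, $\tilde\pi(v)$ times the indicator that $v$ has closure $\rho$ depends only on the inner nogoods for $\rho$. This is because the nogoods that determine the degree of a selected variable have at most one variable outside $\rho$.

Let $X$ be the sum of $\tilde\pi(v)$ over sequences whose closure $\rho$ has size at most $T$ and $\lambda_\rho\le1-\eta/2$. Let $X'$ be the part of this sum with $\rho$ being $K$-consistent. Lemma 9, Lemma 10 with $\sigma=1-\eta$, and (T1) give $\mathbb EX\ge\exp((\gamma-O(\eta))T)$. Lemma 12 gives $\mathbb EX'\ge e^{-\eta T}\mathbb EX$.

Always $X'\le(dW)^{T+1}$, so by Lemma 7 the atypical instances contribute at most 1 to $\mathbb EX'$. On the typical instances we replace $\tilde\pi$ by $\pi$ and apply (C1). ∎

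### 5.5 Relationship Between MAC, MC$_k$, and BJ$_j$

**Theorem 14** *Fix $d,r\ge2$, not both 2, a heuristic $dom_w$, and $\epsilon>0$. For every sufficiently large constant $\Delta$, all fixed $k\ge\max(3,r)$ and $j\ge0$, and all large $n$, the following hold on the random CSP, where $0<\gamma<\gamma^*$.*

1. *The expected cost of MAC lies between $e^{(\gamma^*-\epsilon)T}$ and $e^{(\gamma^*+\epsilon)T}$.*
2. *With earliest explanations, the expected cost of MAC-CBJ is at most $e^{(\gamma+\epsilon)T}$.*
3. *The expected costs of MAC-BJ$_{j+1}$ with earliest explanations, and of MC$_k$-BJ$_j$ with any explanations, lie between $e^{(\gamma-\epsilon)T}$ and $e^{(\gamma+\epsilon)T}$.*
4. *For dom and earliest explanations, with probability at least $1-\epsilon$, MAC has cost at least $e^{(\gamma^*-\epsilon)T}$ while MAC-CBJ has cost at most $e^{(\gamma+\epsilon)T}$.*

**Proof** Take $\eta$ small in terms of $\epsilon$. By Lemma 7 and (3), live nodes of size greater than $t_{\max}$ and live nodes of atypical instances have total expected number at most 2. Lemma 8 then gives the upper bound in (1).

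By (T3) and Lemma 3, every other live node that is undoomed or $k$-consistent has size below $(1+\eta)T$. By Lemma 8, the expected number of such nodes is at most $\exp((\gamma+O(\eta))T)$. This bounds the cost of MC$_k$-BJ$_j$. Theorem 1 with $\kappa=1/(Wn)$ gives the remaining upper bounds in parts 2 and 3.

Lemmas 9 and 10, with $\sigma=C$, give the lower bounds in parts 1 and 4. Lemmas 11 and 13, with $K=k+j+1$, give those in part 3. The upper bound in part 4 follows by Markov's inequality from part 2 with $\epsilon/2$. ∎

Soluble instances contribute at most $(d+1)^nE_{\rm sol}=o(1)$ to these expectations. The theorem is therefore unchanged if the search stops at the first solution.

**Example 1** *For dom, Lemma 6 gives the following exponents.*

| $(d,r)$ | MAC: $\gamma^*$ | MAC-BJ$_1$ and MC$_k$: $\gamma$ | $\gamma/\gamma^*$ |
|---|---|---|---|
| $(3,2)$, $(2,3)$ | 0.4805 | 0.4431 | 0.922 |
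| $(4,2)$, $(2,4)$ | 0.5441 | 0.5265 | 0.968 |
| $(10,2)$ | 0.6418 | 0.6376 | 0.993 |

*For random 3-SAT with an expected $\alpha n$ clauses, $T\sim2n/(3\alpha)$. For large $\alpha$, one level of backjumping thus saves a factor of about $e^{0.025n/\alpha}$.*

The savings are exponential, but the coefficient is small, and the relative gain shrinks as the domains grow. This may be one reason why none were seen in experiments with a few hundred variables or fewer, although those experiments used other generators and heuristics.

## 6. Conclusion

We have proved three results about backjumping with randomized variable orderings and earliest explanations. First, it simulates probing of two-valued variables on every instance. With least explanations, bounded domains, and a uniformly random ordering, it simulates probing to any fixed depth. Second, on random problems with single-tuple constraints, it reduces the expected cost of finding all solutions with fail-first MAC by an exponential factor, at every constant density where at most one solution is expected. Third, in the limit of high density, one level of backjumping achieves the same exponent as every sufficiently strong fixed level of consistency, and combining fixed levels of the two gains nothing further. In this setting the conjecture of Bessière and Régin fails for arc consistency, while its analogue for bounded-level backjumping holds, at the exponential scale, for stronger consistency.

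We have not proved a matching lower bound for CBJ with unbounded levels. It also remains open whether comparable savings hold for deterministic heuristics, for constraints that forbid many tuples, or for the explanations recorded by an ordinary propagation queue.
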